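# Online embedding of finite metrics in quasi-polynomial dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The points of an arbitrary $n$-point metric space arrive one at a time, and each must be placed irrevocably in a normed space chosen in advance. We show that for every fixed $\epsilon>0$, a suitable space of dimension $\exp(O(\log^{10}n))$ allows this to be done deterministically with distortion $1+\epsilon$. The previous bound was $(cn/\epsilon)^n$. For any fixed distortion below $3/2$, no norm of polynomial dimension suffices. In $\ell_\infty$, the dimension needed is at least exponential in $n$ below distortion $2$, and linear in $n$ for every fixed distortion above $2$.

## 1 Introduction

The Johnson-Lindenstrauss lemma [7] lets one trade dimension against distortion. Dasgupta and Gupta [5] gave a short proof of it and applied it to arbitrary finite metrics. That application needs the whole metric in advance. We ask how many dimensions are required when the metric is revealed one point at a time.

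An *online embedding* into a normed space $E$ is a deterministic rule that chooses $y_t\in E$ knowing only the distances among $x_1,\dots,x_t$. It has *distortion* $D$ if, for every input of at most $n$ points,

$$d(x_s,x_t)/D\ \le\ \|y_s-y_t\|\ \le\ d(x_s,x_t).$$

The space $E$ and the scale are thus fixed before the input is seen. The guarantee also holds when later points are chosen in response to earlier placements.

Indyk, Magen, Sidiropoulos and Zouzias [6] studied randomized online embeddings of inputs fixed in advance. For deterministic rules, Newman and Rabinovich [13] obtained distortion $1+\epsilon$ in $\ell_\infty^k$ with $k=(cn/\epsilon)^n$. They showed that every norm needs dimension $\Omega(n/D^2)$, and asked what happens between dimension one and exponential dimension. Bhore, Filtser and Tóth [2] later obtained distortion $O(\sqrt n\log n)$ in Euclidean space. Offline, $\ell_\infty^n$ contains every $n$-point metric isometrically.

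We prove the following bounds on the dimension, for fixed $D>1$.

| Host space | Distortion | Dimension |
|---|---|---|
| a suitable norm | any $D>1$ | at most $\exp(O(\log^{10}n))$ |
| every norm | $D<3/2$ | at least $\exp((\log n)^{2-o(1)})$ |
| $\ell_\infty$ | $D<2$ | at least $2^{n-3}/n$ |
| $\ell_\infty$ | $D>2$ | $\Theta(n)$ |

When the distances lie in a fixed interval $[1,\Delta]$, the first bound improves to $\exp(O(\log^2n))$. For $\Delta\ge6$ this matches the second up to the $o(1)$. These results concern dimension only: we do not claim that the norm in the first line can be evaluated efficiently.

The main proof applies the Johnson-Lindenstrauss lemma to the tree of all possible inputs. Using that lemma to turn a bounded factorization into a low-rank approximation is standard; see [11]. The factorization comes from a new extension lemma (2.2), which says that all Lipschitz functions on $n$ points can be extended, with little loss, inside one linear space of quasi-polynomial dimension. It is a metric analogue of the protocol of Aho, Ullman and Yannakakis [1] for functions with short certificates for both values.

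## 2 The online embedding theorem

**Theorem 2.1** *Let $0<\epsilon<1$ and $n\ge3$.*

*2.1a. There is a normed space of dimension at most $\exp(C_\epsilon\ln^{10}n)$ into which all $n$-point metrics embed online with distortion $1+\epsilon$.*

*2.1b. For metrics whose nonzero distances lie in $[1,\Delta]$, dimension $\exp(C_{\epsilon,\Delta}\ln^2n)$ suffices.*

Each distance in the host space is witnessed by a linear functional. Since the space is fixed in advance, a functional that serves one input must remain Lipschitz on all the others. We therefore have to extend it wherever another input branches off, and to keep all these extensions in a space of small dimension.

Let $X$ be a metric space with at most $n$ points and nonzero distances in $\{1,\dots,\Delta\}$. A *profile* is a function $g:X\to[0,\Delta]$ such that

$$|g(a)-g(b)|\le d(a,b)\le g(a)+g(b)\qquad(a,b\in X).$$

A profile records the distances from a possible new point to $X$. A point $a\in X$ has the profile $g_a=d(a,\cdot)$.

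**Lemma 2.2** *There is a linear space $V_X$ of real functions on the integer-valued profiles with the following property. For every $1$-Lipschitz $f:X\to\mathbb R$, some $F\in V_X$ satisfies*

$$|F(g)-F(g')|\le(1+\epsilon)\|g-g'\|_\infty,\qquad |F(g_a)-f(a)|\le\epsilon$$

*for all $g,g'$ and $a$. The space can be chosen to meet either of these bounds:*

*2.2a.* $\dim V_X\le(1+\ln\Delta)\exp(C_\epsilon\ln^{10}n)$.

*2.2b.* $\dim V_X\le\exp(C\Delta^2\epsilon^{-2}\ln^2n)$.

We prove the lemma in Section 4.

**Proof: (Theorem 2.1)** We may assume that $\epsilon$ is small, and it is enough to obtain distortion $1+O(\epsilon)$ up to a fixed rescaling.

*Step 1: integer distances.* A *history* is a metric on $x_1,\dots,x_t$, where $1\le t\le n$, with nonzero distances in $\{1,\dots,\Delta\}$. There are at most $n\Delta^{n^2}$ histories. They form a tree under the prefix order $\preceq$, rooted at the one-point history.

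Write $u^-$ for the parent of $u$, and $u\wedge w$ for the longest common prefix of $u$ and $w$. For $w\prec w'$, let $d(w,w')$ be the distance between their last points, and let $g_{w,w'}$ be the profile on $w$ of the last point of $w'$.

Let $M$ be either bound in Lemma 2.2. For each history $u$ and each $1$-Lipschitz $f$ on $u$ with $f(x_1)=0$, fix an extension $F_{u,f}\in V_u$. We use the same letter for $f$ and its restrictions. Define a function on all histories by

$$\phi_{u,f}(w)=\begin{cases}f(\text{last point of }w)&\text{if }w\preceq u,\\ F_{c,f}(g_{c,w}),\ \text{ where }c=u\wedge w,&\text{otherwise.}\end{cases}$$

On functions that vanish at the root, use the norm

$$\|\phi\|_L=\max_{w\prec w'}\frac{|\phi(w)-\phi(w')|}{d(w,w')}.$$

We claim that

$$\|\phi_{u,f}\|_L\le1+2\epsilon.\tag{1}$$

Let $w\prec w'$. If both are prefixes of $u$, the bound holds because $f$ is $1$-Lipschitz. If neither is, then $u\wedge w=u\wedge w'$, and the two profiles on this history differ by at most $d(w,w')$. In the remaining case, the last point $a$ of $w$ belongs to $c=u\wedge w'$, and $\|g_{c,w'}-g_a\|_\infty\le d(w,w')$. The two values then differ by at most $(1+\epsilon)d(w,w')+\epsilon$. Since $d(w,w')\ge1$, this proves (1).

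Now consider the differences $\phi_{u,f}-\phi_{u^-,f}$, where the second term is zero if $u$ is the root. Such a difference vanishes at $w$ unless $w\succeq u$. For $w\succ u$ it equals

$$F_{u,f}(g_{u,w})-F_{u^-,f}(g_{u^-,w}).$$

As $f$ varies, the differences therefore span a space $U_u$ of dimension at most $m=2M+1$. Choose an Auerbach basis $(e_{u,i})_i$ of $U_u$. Thus $\|e_{u,i}\|_L=1$, and each coefficient of an element of $U_u$ is bounded in absolute value by the norm of that element.

For a history $v$ with last point $x$, put $f_v=d(\cdot,x)-d(x_1,x)$ and $\phi_v=\phi_{v,f_v}$. Telescoping over the prefixes of $v$ gives

$$\phi_v(w)=\langle\alpha_v,\beta_w\rangle,\qquad \beta_w=(e_{u,i}(w))_{u,i}.$$

Here $\alpha_v$ is supported on the coordinates with $u\preceq v$, and its entries have absolute value at most $4$ by (1). For $w\prec w'$, the vector $\beta_w-\beta_{w'}$ is supported on the coordinates with $u\preceq w'$. Hence

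$$\|\alpha_v\|_2\le4\sqrt{nm},\qquad\|\beta_w-\beta_{w'}\|_2\le\sqrt{nm}\;d(w,w').\tag{2}$$

Given $N$ vectors of length at most one, there is a linear map $\Pi$ into dimension $O(\eta^{-2}\ln(2N))$ that changes their inner products by at most $\eta$. This follows by applying the Johnson-Lindenstrauss lemma [5, 7] to the vectors and their negatives, and polarizing. Apply it to all the vectors in (2), each divided by its stated bound, with $\eta=\epsilon/(4nm)$. The target dimension is

$$k=O(\epsilon^{-2}n^4M^2\ln(2\Delta)),\tag{3}$$

and $\langle\Pi\alpha_v,\Pi\beta_w-\Pi\beta_{w'}\rangle$ is within $\epsilon\,d(w,w')$ of $\phi_v(w)-\phi_v(w')$.

Give $\mathbb R^k$ the seminorm $\|y\|=\max_v|\langle\Pi\alpha_v,y\rangle|$, and factor out its kernel. When the input so far is $w$, place its last point at $\Pi\beta_w$. By (1), and because $\phi_{w'}(w)-\phi_{w'}(w')=d(w,w')$,

$$(1-\epsilon)\,d(w,w')\le\|\Pi\beta_w-\Pi\beta_{w'}\|\le(1+3\epsilon)\,d(w,w').$$

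Part 2.1b follows by applying this to the metric $\lceil d/\epsilon\rceil$, using Lemma 2.2b. For the remaining steps we use Lemma 2.2a. After rescaling and changing $\epsilon$ by a constant factor, we may take the two factors above to be $1-\epsilon$ and $1$.

*Step 2: arbitrarily small distances.* Let $d$ be a pseudometric of diameter at most $1$ on $x_0,\dots,x_n$. We construct vectors online with $y_0=0$ and

$$(1-\epsilon)\,d(x_s,x_t)-4\epsilon\ \le\ \|y_s-y_t\|\ \le\ (1+\epsilon)\,d(x_s,x_t).\tag{4}$$

Put $L=3(n+1)/\epsilon$ and $\theta=\epsilon e^{-L}$. The numbers $\lfloor d(x_s,x_t)/\theta\rfloor+1$, for $s\ne t$, form an integer metric with $\ln\Delta=O(n/\epsilon)$. Embed it by Step 1 and multiply by $\theta$. This gives vectors $Y_t$, translated so that $Y_0=0$, with

$$(1-\epsilon)\,d(x_s,x_t)\le\|Y_s-Y_t\|\le d(x_s,x_t)+\theta.$$

By (3), they lie in a fixed space $E$ of dimension $\exp(O_\epsilon(\ln^{10}n))$.

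Let $\pi_\rho(t)\le t$ be the first index $i$ with $d(x_i,x_t)\le\rho$, and set

$$y_t=\frac1L\int_\theta^\epsilon Y_{\pi_\rho(t)}\,\frac{d\rho}{\rho}.$$

This is an average of vectors within $2\epsilon$ of $Y_t$, which gives the lower bound in (4).

For the upper bound, write $a=d(x_s,x_t)$. If $\pi_\rho(s)\ne\pi_\rho(t)$, then $\rho$ lies between $d(x_i,x_s)$ and $d(x_i,x_t)$ for some $i$. These values of $\rho$ have total length at most $(n+1)a$. For each of them, the two vectors being averaged differ by at most $a+3\rho$. Therefore

$$\|y_s-y_t\|\le a+3(n+1)a/L=(1+\epsilon)a.$$

*Step 3: all scales.* Now let $d$ be any metric on $x_1,\dots,x_n$. Put $d_s(x)=\min_{i<s}d(x,x_i)$, with $d_1=\infty$. For every $s$ and every $r=2^j$, $j\in\mathbb Z$, define

$$h_{s,r}(x)=\max\Big\{0,\ \min\{d_s(x),\ d(x,x_s)-\epsilon r,\ 6r-d(x,x_s)\}\Big\}.$$

This function is $1$-Lipschitz and at most $3r$. It vanishes on the points before $x_s$, so it can be evaluated online.

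Add a base point $x_0$ and set

$$d'(x_0,x)=h_{s,r}(x),\qquad d'(x,x')=\min\{d(x,x'),\ h_{s,r}(x)+h_{s,r}(x')\}.$$

This is a pseudometric of diameter at most $6r$. Step 2, rescaled by $6r$, gives an online map $y_{s,r}$ into $E$. In particular, $\|y_{s,r}(x)\|\le(1+\epsilon)h_{s,r}(x)$.

Let $p=\lceil\log_2(6/\epsilon)\rceil$. For each $s$ and each residue class modulo $p$, form a *block* by adding the maps $y_{s,2^j}$ with $j$ in that class. The final embedding lists all the blocks, in the $\ell_\infty$-sum of $np$ copies of $E$.

Two scales $r<r'$ in one block satisfy $6r\le\epsilon r'$. So at most one term of a block is nonzero at any point. If $x$ and $x'$ have nonzero terms at scales $r<r'$ respectively, their images in that block differ by at most

$$(1+\epsilon)\big(6r-d(x,x_s)+d(x',x_s)-\epsilon r'\big)\le(1+\epsilon)\,d(x,x').$$

Otherwise only one scale is involved, and (4) gives the same bound.

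For the lower bound, choose $r$ with $r\le d(x,x')<2r$. Let $x_s$ be the first point within distance $2r$ of $x$ or $x'$. Both points are within $4r$ of $x_s$, and at both of them

$$h_{s,r}\ge\min\{2r,\ d(\cdot,x_s)-\epsilon r\}.$$

Thus $d'(x,x')\ge d(x,x')-2\epsilon r$. In the block containing $y_{s,r}$, larger scales vanish at both points, and smaller scales contribute at most $\epsilon r$ at each. By (4), this block separates the points by at least

$$(1-\epsilon)\big(d(x,x')-2\epsilon r\big)-24\epsilon r-2\epsilon r\ \ge\ (1-29\epsilon)\,d(x,x').$$

This proves 2.1a. ∎

## 3 A Complement: Lower bounds and larger distortions

We first show that no choice of norm gives polynomial dimension in Theorem 2.1. The proof adds two points to constrain a norming functional, a device familiar from the study of linearly rigid metric spaces [12].

**Theorem 3.1** *Fix $D<3/2$. If all $n$-point metrics with nonzero distances in $[1,6]$ embed online with distortion $D$ into a normed space of dimension $k$, then $k\ge\exp((\ln n)^{2-o(1)})$.*

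We use two known results. For $\Phi:\{0,1\}^N\to\{-1,1\}$, let $\widetilde{\deg}\,\Phi$ be the least degree of a real polynomial within $1/3$ of $\Phi$ on every input. Let $C(\Phi)$ be the least $c$ such that every input has $c$ coordinates whose values force the value of $\Phi$.

- Bun and Thaler [3] construct functions with $C(\Phi)\le N^{1/2+o(1)}$ and $\widetilde{\deg}\,\Phi\ge N^{1-o(1)}$.
- The *pattern matrix* of $\Phi$ has rows $\xi\in\{0,1\}^{N\times2}$, columns $(v,w)\in\{1,2\}^N\times\{0,1\}^N$, and entries $\Phi((\xi_{i,v_i}\oplus w_i)_{i\le N})$. By Sherstov's approximate rank bound [14], any real matrix entrywise within $1/6$ of it has rank at least $2^{\widetilde{\deg}\,\Phi}/49$.

**Proof:** Take the pattern matrix of the Bun-Thaler function. Fixing $v_i$, $w_i$ and $\xi_{i,v_i}$ on a set of coordinates that forces $\Phi$ defines a monochromatic rectangle. Hence the positive and negative entries are covered by families $P$ and $Q$ of such rectangles, with

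$$|P|+|Q|\le(8N+1)^{C(\Phi)}.$$

We can make this at most $n-2$ while keeping $N=(\ln n)^{2-o(1)}$.

Present the members of $P\cup Q$ as points. Put $d(p,q)=4$ if $p\in P$ and $q\in Q$ share a row, and make all other distances $2$. We consider two kinds of continuation.

For a column $j$, add a point $z_j$ at distance $1$ from the rectangles using that column, and at distance $3$ from the rest. Rectangles of opposite signs cannot share both a row and a column. So the rectangles using column $j$ are at mutual distance $2$, and we have a metric.

For a row $i$, add instead two points $x_i,x_i'$. The distance from $x_i$ is $1$ to members of $P$ using that row, $5$ to members of $Q$ using it, and $3$ to the rest. Put $d(x_i',\cdot)=6-d(x_i,\cdot)$ on $P\cup Q$, and $d(x_i,x_i')=6$. This too is a metric.

Identify points with their images. The images of $P\cup Q$ are the same in every continuation. Choose a functional $\phi_i$ of norm one with $\phi_i(x_i-x_i')=\|x_i-x_i'\|\ge6/D$, and put

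$$A_{ij}=\phi_i(z_j)-\tfrac12\phi_i(x_i+x_i').$$

The matrix $A$ has rank at most $k+1$. Let $\gamma=3/D-2>0$. If entry $(i,j)$ of the pattern matrix is positive, some $p\in P$ is within distance $1$ of both $x_i$ and $z_j$. Then $\|x_i-z_j\|\le2$, so $\gamma\le A_{ij}\le5$. For a negative entry, the same argument gives $-5\le A_{ij}\le-\gamma$.

Choose a polynomial, of degree $c$ depending only on $D$, that is within $1/6$ of the sign function on these two intervals. Applying it entrywise to $A$ gives a matrix of rank at most $(k+2)^c$. Sherstov's bound now yields $\ln k\ge N^{1-o(1)}$. ∎

For $\ell_\infty$ there is a sharp threshold. In particular, $\ell_\infty^k$ cannot serve as the space in Theorem 2.1.

**Theorem 3.2** *Let $n\ge4$. Online embedding of all $n$-point metrics into $\ell_\infty^k$ with distortion $D<2$ requires $k\ge2^{n-3}/n$. For $0<\epsilon\le1/2$, distortion $2+\epsilon$ is achievable with $k=O(n\epsilon^{-1}\log(1/\epsilon))$.*

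**Proof:** For the lower bound, present $m=n-2$ points at mutual distance $2$. Given a nonempty proper subset $S$ of them, add a point $x$ at distance $1$ from $S$ and $3$ from its complement. Add a point $x'$ with these distances reversed, and put $d(x,x')=4$.

Some coordinate separates $x$ and $x'$ by more than $2$. In that coordinate, all of $S$ lies strictly to one side of its complement. Each coordinate does this for at most $2(m-1)$ sets $S$, and its values on the first $m$ points were fixed before $S$ was chosen. Thus

$$k\ge\frac{2^m-2}{2(m-1)}\ge\frac{2^{n-3}}n.$$

For the upper bound, recall that $d_s(x)=\min_{i<s}d(x,x_i)$. For any $1$-Lipschitz $G:[0,\infty)\to\mathbb R$, the coordinate

$$x\mapsto\operatorname{median}\{-d_s(x),\ G(d(x,x_s)),\ d_s(x)\}$$

is $1$-Lipschitz and vanishes before $x_s$. So $G$ may be chosen when $x_s$ arrives. Let $r$ range over the integer powers of $1+\epsilon$, and put $r_s=d_s(x_s)$. For each $s$, use the following functions.

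1. Let $G_r$ interpolate linearly between the values $0,(1-\epsilon)r,-r,-r,0$ at the points $\epsilon r,r,3r,7r,8r$, and vanish outside $[\epsilon r,8r]$. Add the $G_r$ whose exponents lie in one residue class modulo $\lceil\log_{1+\epsilon}(8/\epsilon)\rceil$. Their supports have disjoint interiors, so the sum is $1$-Lipschitz. Use one sum for each class.
2. Use $G(u)=2r-u$ for each $r\in[r_s/14,\ r_s/\epsilon]$. There are none when $s=1$.
3. Use $G(u)=u$.

This makes $O(\epsilon^{-1}\log(1/\epsilon))$ coordinates for each $s$.

Given a pair $x,x'$, choose $r$ with $4r\le d(x,x')<4(1+\epsilon)r$. Let $x_s$ be the first point within distance $r$ of either, say of $x$. Then $d_s>r$ at both points, and $3r\le d(x',x_s)\le7r$.

If $d(x,x_s)\ge(1-\epsilon)r$, a coordinate of the first kind separates the pair by at least $(2-2\epsilon)r$. Otherwise $r_s>\epsilon r$. If also $r_s\le14r$, a coordinate of the second kind separates the pair by at least $2r$. If $r_s>14r$, then $d_s>7r$ at both points, and the third kind does so. The distortion is at most $2(1+\epsilon)/(1-\epsilon)$, and we finish by rescaling $\epsilon$. ∎

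The linear dependence on $n$ is optimal by the $\Omega(n/D^2)$ bound of [13]. We leave open whether some norm of polynomial dimension works for $3/2\le D\le2$, and whether the exponent $10$ in Theorem 2.1a can be lowered to $2$.

## 4 Proofs of the extension bounds

For a probability vector $\nu$ on $X$, write $d(a,\nu)=\sum_b\nu(b)d(a,b)$. Define the convex functions

$$A_f(\nu)=\max_a\big(f(a)-d(a,\nu)\big),\qquad B_g(\nu)=\max_a\big(d(a,\nu)-g(a)\big).$$

For every profile $g$, every $\nu$, and all $a,b\in X$,

$$A_f(\nu)+B_g(\nu)\ge f(a)-g(a),\qquad A_f(\delta_b)+B_g(\delta_b)\le f(b)+g(b),\tag{5}$$

where $\delta_b$ is the point mass at $b$. Consequently

$$F^*(g)=\min_\nu\big(A_f(\nu)+B_g(\nu)\big)$$

satisfies $F^*(g_a)=f(a)$. It is also $1$-Lipschitz in $g$.

The objective always has a subgradient of the form $d(a',\cdot)-d(a,\cdot)$. Given $\nu$, the point $a$ depends only on $f$, and $a'$ depends only on $g$. A short run of a minimization algorithm is therefore described by a short list of points. Counting these lists will bound the dimension.

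**Proof of Lemma (2.2b):**

Put $T=\lceil2\Delta^2\epsilon^{-2}\ln n\rceil$ and $\kappa=\Delta^{-1}\sqrt{2\ln n/T}$. For $t=1,\dots,T$, let $\nu_t$ be proportional to $\exp(-\kappa\sum_{s<t}h_s)$. Let $a_t$ and $a_t'$ be the first maximizers in $A_f(\nu_t)$ and $B_g(\nu_t)$, and put $h_t=d(a_t',\cdot)-d(a_t,\cdot)$.

The entries of $h_t$ lie in $[-\Delta,\Delta]$. The regret bound for exponential weights [4, Theorem 2.2] therefore gives, for every $\nu$,

$$\sum_t\langle h_t,\nu_t-\nu\rangle\le\Delta\sqrt{2T\ln n}\le\epsilon T.$$

By convexity,

$$F(g)=\frac1T\sum_t\big(A_f(\nu_t)+B_g(\nu_t)\big)$$

lies in $[F^*(g),F^*(g)+\epsilon]$. Distinct integer profiles are at distance at least $1$, so $F$ has both required properties.

The *transcript* $\tau=(a_t,a_t')_{t\le T}$ determines every $\nu_t$. Let $I_\tau(f)$ be the indicator that all its $a_t$ are the prescribed maximizers. Define $I'_\tau(g)$ in the same way for the $a_t'$. The run has transcript $\tau$ exactly when $I_\tau(f)I'_\tau(g)=1$. Thus $F$ lies in the span of the functions

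$$I'_\tau(g)\qquad\text{and}\qquad I'_\tau(g)\sum_tB_g(\nu_t).$$

There are at most $2n^{2T}$ of these, and they do not depend on $f$. ∎

**Proof of Lemma (2.2a):**

We work on the convex set of all real-valued profiles. We first randomize the algorithm so that its expected output is Lipschitz at every scale. We then combine local copies of it to control the error.

*The local construction.* Fix a nonempty $Y\subseteq X$ of diameter at most $W$, a number $\lambda>0$, and an integer $T$ with

$$4(W/\lambda)^2(1+\ln T)\le\epsilon\sqrt T.\tag{6}$$

We construct a space of dimension at most $2n^{2T}$ that contains, for every $1$-Lipschitz $f$, a smooth $(1+\epsilon)$-Lipschitz function $F$ satisfying

$$\max_{a\in X}\big(f(a)-g(a)\big)\ \le\ F(g)\ \le\ \min_{b\in Y}\big(f(b)+g(b)\big)+3\lambda\ln n.\tag{7}$$

The algorithm is regularized dual averaging [15], and we bound its variance by its regret as in [9]. We include both calculations.

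From now on, $\nu$ is supported on $Y$. Set

$$S_g(\nu)=\lambda\ln\sum_{a\in X}e^{(d(a,\nu)-g(a))/\lambda},\qquad H(\nu)=\sum_{b\in Y}\nu(b)\ln\big(|Y|\,\nu(b)\big).$$

Let $J=A_f+S_g+\lambda H$, with minimum $J^*$ attained at $\nu^*$. Both $S_g-B_g$ and $\lambda H$ lie in $[0,\lambda\ln n]$. By (5), $J^*$ satisfies (7) with $2$ in place of $3$. Pinsker's inequality says that $H$ is $1$-strongly convex in $\ell_1$, so

$$J(\nu)-J^*\ge\tfrac\lambda2\|\nu-\nu^*\|_1^2.\tag{8}$$

Start with $\nu_1$ uniform on $Y$. At step $t$, choose $a_t$ as before, and draw $a_t'$ from the distribution

$$p_t(a)\ \propto\ e^{(d(a,\nu_t)-g(a))/\lambda}.$$

Put $h_t=d(a_t',\cdot)-d(a_t,\cdot)$ on $Y$. Conditionally on the past, its mean $\mathrm E_th_t$ is a subgradient of $A_f+S_g$ at $\nu_t$.

Let $\ell_t(\nu)=\langle h_t,\nu\rangle+\lambda H(\nu)$, and let $\nu_{t+1}$ minimize $\ell_1+\dots+\ell_t$. Explicitly, $\nu_{t+1}\propto\exp(-\bar h_t/\lambda)$, where $\bar h_t$ is the average of $h_1,\dots,h_t$. Put $\bar h_0=0$.

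The oscillation of $h_t$, its maximum minus its minimum, is at most $2W$. Hence

$$|\langle h_t,\nu-\nu'\rangle|\le W\|\nu-\nu'\|_1.\tag{9}$$

The oscillation of $\bar h_t-\bar h_{t-1}$ is at most $4W/t$. Changing the exponent of a distribution by a vector $v$ moves it at $\ell_1$-speed $\mathrm E|v-\mathrm Ev|$, which is at most half the oscillation of $v$. Therefore

$$\|\nu_{t+1}-\nu_t\|_1\le\frac{2W}{\lambda t}.$$

Induction on $T$ gives $\sum_t\ell_t(\nu_{t+1})\le\sum_t\ell_t(\nu)$ for every $\nu$. The entropy terms in $\sum_t(\ell_t(\nu_t)-\ell_t(\nu_{t+1}))$ telescope to $-\lambda H(\nu_{T+1})\le0$. Using (9), we obtain on every run

$$\sum_t\big(\ell_t(\nu_t)-\ell_t(\nu^*)\big)\le\Gamma,\qquad\text{where }\Gamma=\frac{2W^2}\lambda(1+\ln T).$$

Put

$$Z=\sum_t\big(J(\nu_t)-J^*\big),\qquad Q=\sum_t\langle\mathrm E_th_t-h_t,\ \nu_t-\nu^*\rangle.$$

Convexity gives $0\le Z\le\Gamma+Q$. The terms of $Q$ are martingale differences, so $\mathrm EZ\le\Gamma$. By (8) and (9),

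$$\mathrm EQ^2\le W^2\sum_t\mathrm E\|\nu_t-\nu^*\|_1^2\le\frac{2W^2}\lambda\,\mathrm EZ\le\Gamma^2.$$

It follows that

$$(\mathrm EZ^2)^{1/2}\le2\Gamma.\tag{10}$$

Define

$$F(g)=\mathrm E\Big[\frac1T\sum_tJ(\nu_t)\Big]=J^*+\frac{\mathrm EZ}T.$$

Condition (6) implies $\Gamma/T\le\lambda$, so (7) holds.

The transcript $\tau$ again determines all the $\nu_t$. Its probability is $I_\tau(f)P_\tau(g)$, where $P_\tau(g)=\prod_tp_t(a_t')$. Thus $F$ lies in the span of the at most $2n^{2T}$ smooth functions $P_\tau(g)$ and $P_\tau(g)\sum_tS_g(\nu_t)$, which do not depend on $f$.

To bound the Lipschitz constant, let $\partial$ denote differentiation in $g$ along a direction $v$ with $\|v\|_\infty\le1$. For a fixed transcript, $|\partial J(\nu_t)|\le1$, and

$$\partial\ln P_\tau=\frac1\lambda\sum_t\big(\langle p_t,v\rangle-v(a_t')\big).$$

This is a sum of martingale differences, with mean zero and second moment at most $T/\lambda^2$. Its mean being zero lets us subtract $J^*$ from the output when differentiating the probabilities. By Cauchy-Schwarz, (10) and (6),

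$$|\partial F|\le1+\Big|\mathrm E\Big[\frac ZT\,\partial\ln P_\tau\Big]\Big|\le1+\frac{2\Gamma}{\lambda\sqrt T}\le1+\epsilon.$$

This completes the local construction.

*Combining the local functions.* We use a partition of unity whose scale follows the distance to $X$, as in [8, 10]. Put $\zeta=e^{-1-1/\epsilon}$. Choose $K\ge2/\epsilon$, depending only on $\epsilon$, so that

$$eK\,n^{1-\epsilon K/2}\ln n\le\zeta\qquad\text{for all }n\ge3.\tag{11}$$

For an integer $j$, let $r_j=e^j$ and $R_j=Kr_j\ln n$. For $c\in X$, let $F_{j,c}$ be the local function for the ball $Y$ of radius $R_j$ about $c$, with $W=2R_j$ and $\lambda=\zeta r_j/\ln n$. Then $W/\lambda=O_\epsilon(\ln^2n)$, so (6) holds with $T=O_\epsilon(\ln^9n)$.

For a profile $g$, put $\rho=\max\{\epsilon,\min_ag(a)\}$. Define

$$\chi_j(g)=\epsilon\cdot\operatorname{length}\big([j-1,j]\cap[\ln\rho,\ \ln\rho+1/\epsilon]\big),\qquad\psi_{j,c}(g)=\frac{e^{-\epsilon g(c)/r_j}}{\sum_ae^{-\epsilon g(a)/r_j}}.$$

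We have $\sum_j\chi_j=1$ and $\sum_c\psi_{j,c}=1$. Our extension is

$$F=\sum_{j,c}\chi_j\,\psi_{j,c}\,F_{j,c}.$$

Only $\ln\Delta+O_\epsilon(1)$ values of $j$ occur, and the weights do not depend on $f$. So all these extensions lie in one space of the dimension claimed in 2.2a.

Fix $g$, and let $b$ be a point where it is smallest. If $\chi_j(g)>0$, then $\zeta r_j\le\rho\le r_j$. We claim that for such $j$,

$$\sum_c\psi_{j,c}(g)\,|F_{j,c}(g)-f(b)|\le5\rho.\tag{12}$$

By (7), $F_{j,c}(g)\ge f(b)-\rho$ for every $c$. If $g(c)\le R_j/2$, then $d(b,c)\le R_j$, and (7) gives $F_{j,c}(g)\le f(b)+4\rho$.

If $g(c)>R_j/2$, use the point $c$ in (7). Since $f(c)\le f(b)+g(b)+g(c)$, we get $F_{j,c}(g)\le f(b)+4\rho+2g(c)$. The function $ue^{-\epsilon u/r_j}$ is decreasing for $u\ge R_j/2$, so for these $c$,

$$2g(c)\,\psi_{j,c}(g)\le2e\,g(c)\,e^{-\epsilon g(c)/r_j}\le eR_j\,n^{-\epsilon K/2}.$$

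By (11), these terms sum to at most $\zeta r_j\le\rho$. This proves (12). Taking $g=g_a$ gives $|F(g_a)-f(a)|\le5\epsilon$.

Finally, move along a segment of profiles at unit speed in $\ell_\infty$. All the functions involved are Lipschitz on the segment. At almost every point, $\chi_j'=0$ whenever $\chi_j=0$, and

$$\sum_j|\chi_j'|\le\frac{2\epsilon}\rho,\qquad|\psi_{j,c}'|\le\frac{2\epsilon}{r_j}\,\psi_{j,c}.$$

The weights $\chi_j\psi_{j,c}$ sum to one, so their derivatives sum to zero. Hence

$$F'=\sum_{j,c}\chi_j\psi_{j,c}F_{j,c}'+\sum_{j,c}\big(\chi_j'\psi_{j,c}+\chi_j\psi_{j,c}'\big)\big(F_{j,c}-f(b)\big).$$

By (12), $|F'|\le1+\epsilon+10\epsilon+10\epsilon$. Replacing $\epsilon$ by $\epsilon/21$ and restricting to integer profiles proves the lemma. ∎
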